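# WORST-CASE TAILS OF SPATIAL PROCESSES AT A GIVEN MIXING RATE AND MINIMAX UNIFORM RATES FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

We study bounded stationary processes on $\mathbb Z^d$ whose α-mixing coefficients, taken over sets of unrestricted size, obey a regular rate no faster than $\exp(-k^a)$ for some $a<d/2$. For sums over a cube of $N$ sites we prove an exponential inequality. We construct processes that attain it, up to a factor $\log N$ in the exponent, for all deviations between $\sqrt N$ and a small multiple of $N$. The factor is absent for polynomial rates. It is also absent for large deviations, whose exponent is of order $\sqrt N$ whatever the rate. For regular polynomial and slower rates we also find the minimax uniform rate for estimating a twice differentiable marginal density.

## 1 Introduction

Exponential inequalities for dependent data are usually obtained by replacing sums over blocks with independent copies; see §1.4 of Bosq (1998). Yao (2003) carried this out for α-mixing processes in the plane. He then derived the optimal uniform rate of a kernel density estimator when the coefficients decay like $k^{-\beta}$ with $\beta>7.5$. His coefficients $\alpha(k;i,j)$ concern two sets of at most $i$ and $j$ sites at distance $k$. He names $i=j=\infty$ as a typical choice and notes its equivalence to ρ-mixing, although his proofs do not use this. With $\alpha(k;\infty,\infty)\le\exp(-k^a)$, his inequality bounds the probability that a mean of $N$ observations exceeds a fixed level by $C\exp(-cN^{a/(2+a)})$. It is natural to expect that faster mixing buys a better exponent.

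We determine how far these results can be improved when $i=j=\infty$. Theorems 1 and 2 bound the worst-case tail of a bounded stationary process from both sides, for every regular rate no faster than $\exp(-k^a)$, $a<d/2$. They show that the expectation above is mistaken. The large deviation exponent is of order $\sqrt N$ for all these rates, and in the plane even exponential mixing gains at most a logarithm. The rate matters for moderate deviations, where stretched exponential decay produces three regimes. In the middle regime our exponents differ by a logarithmic factor, which we have not removed. Theorem 3 gives the minimax rate of density estimation for regular polynomial and slower decay. Any polynomial decay allows the rate for independent data, while subpolynomial decay forces a loss for every estimator.

Among earlier results, Valenzuela-Domínguez, Krebs and Franke (2017) reach the exponent $N^{1/(d+1)}$, up to logarithms, for exponentially mixing fields. Merlevède, Peligrad and Rio (2011) treat sequences with stretched exponential rates, and Blanchard, Carpentier and Zadorozhnyi (2023) work under projective conditions. For sets of unrestricted size, the Rosenthal inequality of Utev and Peligrad (2003) gives tails below every power. Peyre (2010) verifies this kind of mixing for subcritical Ising models. We are not aware of published lower bounds of the kind proved here.

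## 2 Exponential inequalities and their limits

### 2.1 Mixing coefficients and rates

Let $\{X(\mathbf s),\ \mathbf s\in\mathbb Z^d\}$ be a real-valued process, and let $\mathcal F(B)$ be generated by $\{X(\mathbf s),\ \mathbf s\in B\}$. Put
$$\alpha(k)=\sup|P(UV)-P(U)P(V)|,\qquad \rho(k)=\sup|\mathrm{Corr}(f,g)|.$$
The suprema run over all sets $B,B'$ at Euclidean distance at least $k$, with $U,f$ measurable for $\mathcal F(B)$ and $V,g$ for $\mathcal F(B')$. Thus $\alpha(k;i,j)\le\alpha(k)\le\rho(k)$, and our lower bounds apply to every choice of $i$ and $j$.

We describe the rate by a function of volume.

(C1) The function $\psi:[1,\infty)\to[1,\infty)$ is non-decreasing and unbounded, and $v^{-\gamma}\psi(v)$ is non-increasing for some $\gamma\in(0,1/2)$.

Such a $\psi$ is continuous. We set $\psi(v)=\psi(1)$ for $v<1$. Fix $A_0\ge1$, and let $\mathcal M$ consist of the strictly stationary zero-mean processes with $|X(\mathbf s)|\le1$ and
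$$\alpha(k)\le A_0\exp\{-\psi(k^d)\},\qquad k\ge1.\tag{1}$$
Positive constants $c,C$ depend only on $d,\psi,\gamma,A_0$, and may change from line to line.

We need four known facts.

(F1) If a strictly stationary process has $\alpha(k)\to0$, then $\rho(k)\le2\pi\alpha(k)$ (Bradley 1993). The argument is to sum many widely separated translates of a bounded pair $(f,g)$ that depends on finitely many sites. The standardised sums are asymptotically normal, so the normal orthant probability gives $\arcsin|\mathrm{Corr}(f,g)|\le2\pi\alpha(k)$.

Under (1) there is therefore a $k_0\le C$ such that
$$\rho(k)\le\exp[-\max\{1,\psi(k^d)/2\}],\qquad k\ge k_0.\tag{2}$$

(F2) For a zero-mean process satisfying (2), a finite set $B$ and $p\ge2$, the sum $S_B=\sum_{\mathbf s\in B}X(\mathbf s)$ satisfies
$$E|S_B|^p\le C_p\Big[\sum_BE|X(\mathbf s)|^p+\Big\{\sum_BEX(\mathbf s)^2\Big\}^{p/2}\Big].$$
This is Theorem 2.1 of Utev and Peligrad (2003), applied to each residue class modulo $k_0$.

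(F3) If the pairs $(\xi_i,\eta_i)$ are independent, the maximal correlation between $\{\xi_i\}$ and $\{\eta_i\}$ is the supremum of those within the pairs (Witsenhausen 1975).

(F4) Let $|\xi|\le x$, and let $\alpha$ be the mixing coefficient between $\xi$ and a σ-algebra $\mathcal A$. Using an auxiliary uniform variable, one can construct a copy $\xi^*$ of $\xi$ that is independent of $\mathcal A$ and has $E|\xi-\xi^*|\le Cx\alpha$ (Lemma 5.2 of Rio 2000).

### 2.2 Upper and lower bounds

Let $N=n^d$, and let $S_N$ be the sum over $\{1,\dots,n\}^d$. Put
$$G(M,x)=xM^{-1/2}\,\psi(M^2/x^2)^{1/2}.$$
For $\sqrt N\le x\le N$ define
$$\Lambda=\min\Big[\frac{x^2}N,\ \min_{x\le M\le N}\{\psi(M)+G(M,x)\}\Big].$$
Define $\Lambda^*$ in the same way, with the term $\psi(M)$ replaced by
$$\psi(M)\log\{e\psi(M)/\psi(M^2/x^2)\}.$$
Then $1\le\Lambda\le\Lambda^*\le\Lambda\log(eN)$. Under (C1), $G(M,x)$ decreases in $M$ and $G(M,x)/x$ is non-increasing in $x$.

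**Theorem 1.** Let (C1) hold. For every process in $\mathcal M$ and $\sqrt N\le x\le N$,
$$P(|S_N|>x)\le C\exp(-c\Lambda).$$

**Theorem 2.** Let (C1) hold, but with any $\gamma\in(0,1)$ allowed. Put $c_d=4^{-d}/12$, and let $\sqrt N\le x\le c_dN$. There is a strictly stationary, zero-mean, $\{-1,1\}$-valued process, depending on $N$ and $x$, such that $\rho(k)\le\exp\{-\psi(k^d)\}$ for all $k\ge1$ and
$$P(S_N>x)\ge c\exp(-C\Lambda^*).$$

We say that the worst-case exponent is *of order* $g$ if
$$ce^{-Cg}\le\sup_{\mathcal M}P(S_N>x)\le Ce^{-cg}.$$

**Corollary 1.** Let (C1) hold and $\sqrt N\le x\le c_dN$.

(i) If $x=\varepsilon N$ with $\varepsilon$ fixed, the exponent is of order $\sqrt N$, with constants depending also on $\varepsilon$.

(ii) For polynomial mixing, $\psi(v)=\psi(1)+(\beta/d)\log v$, it is of order
$$\min\big[t^2,\ t\{\log(eN/x)\}^{1/2}\big],\qquad t=x/\sqrt N.$$

(iii) For $\psi(v)=v^\gamma$, put $x_1=N^{1/\{2(1-\gamma+\gamma^2)\}}$ and $x_2=N^{1/\{2(1-\gamma)\}}$. Then
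$$\Lambda\asymp\begin{cases}x^2/N,&x\le x_1,\\ x^{2\gamma(1-\gamma)},&x_1\le x\le x_2,\\ x^{1-\gamma}N^{\gamma-1/2},&x\ge x_2.\end{cases}$$
The exponent is of order $\Lambda$ for $x\le x_1$ and for $x\ge x_2\log^2N$. In between it is determined to within a factor $\log N$.

**Proof.** In (i), $G(M,x)\asymp\sqrt N$ for all admissible $M$, and $\psi(N)\log(eN)=o(\sqrt N)$.

In (ii), $\Lambda\ge\min\{t^2,G(N,x)\}$, which has the stated order. If $t^2\le\log N$, this order is $t^2$, and $\Lambda^*\le t^2$. Otherwise take $M=N$ in $\Lambda^*$. Its first term is $O(\log N)$ for $x\le N^{3/4}$ and $O(\log^2N)$ for larger $x$. In both cases it is $O\{G(N,x)\}$.

In (iii), $G(M,x)=x^{1-\gamma}M^{\gamma-1/2}$. The inner minimum in $\Lambda$ is attained, within a factor 2, at $M=\min\{N,x^{2(1-\gamma)}\}$. For $x\ge x_2\log^2N$ we have $G(N,x)\ge N^\gamma\log N$, so $\Lambda^*\le C\Lambda$. For $x\le x_1$ we have $\Lambda^*\le x^2/N\le C\Lambda$. □

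**Remark 1.** Exponential mixing on $\mathbb Z^3$ is case (iii) with $\gamma=1/3$. The Gaussian range then ends at $N^{9/14}$, and the two further exponents are $x^{4/9}$ and $x^{2/3}N^{-1/6}$. Exponential mixing on $\mathbb Z^2$ has $\gamma=1/2$. Theorem 2 still applies, and Theorem 1 applies with any smaller $\gamma$. For fixed $\varepsilon\le c_2$ they give
$$ce^{-C\sqrt N\log N}\le\sup P(S_N>\varepsilon N)\le Ce^{-c\sqrt N}.$$
The corresponding exponent from Theorem 1 of Yao (2003) is $N^{1/3}$.

### 2.3 Proof of the upper bound

We begin with a counting lemma. Its proof combines random splitting of the index set, as in Bryc and Smoleński (1993), with the halving of moments used by Aida and Stroock (1994) for Poincaré inequalities.

**Lemma 1.** Let $K$ be a finite sum of indicators $I_i$. Suppose that, for every split of the indicators into two groups, the maximal correlation between the groups is at most $e^{-\phi}$, where $\phi\ge1$. Then for $y\ge\max(1,EK)$,
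$$P(K>18y)\le\exp\{-\tfrac12\min(y,\sqrt{\phi y})\}.$$

**Proof.** Put $Z=K+y$ and $D=\sum e_iI_i$, where the $e_i$ are independent fair signs, independent of the $I_i$. Let $p\ge2$ and $p^2\le\phi y$, and put $u=p^2/(8y)$. For fixed signs, $Z+D$ and $Z-D$ are positive functions of complementary groups. Hence, with $E$ acting on the indicators only,
$$E(Z^2-D^2)^{p/2}\le E(Z+D)^{p/2}\,E(Z-D)^{p/2}+e^{-\phi}\{E(Z+D)^pE(Z-D)^p\}^{1/2}.\tag{3}$$
Write $E_e$ for the average over the signs. Since $K/Z^2\le1/(4y)$,
$$E_e(Z^2-D^2)^{p/2}\ge(Z^2-K)^{p/2}\ge e^{-u}Z^p,\qquad E_e(Z\pm D)^p\le Z^pE_ee^{pD/Z}\le e^uZ^p.$$
Average (3) over the signs, using the Cauchy–Schwarz and Minkowski inequalities on the right. This gives
$$e^{-u}EZ^p\le e^u(EZ^{p/2})^2+e^{u-\phi}EZ^p.$$
As $e^{2u-\phi}<1/2$, we obtain $\|Z\|_p\le2^{1/p}e^{p/(4y)}\|Z\|_{p/2}$.

Now let $p\geq 1$ be the largest power of 2 not exceeding $\min(y,\sqrt{\phi y})$. Iteration yields $\|Z\|_p\le2e^{1/2}EZ\le4e^{1/2}y$. By Markov's inequality, $P(Z>19y)\le e^{-p}$. □

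A cube *of level* $j$ is a dyadic cube of side $2^j$. Its volume is $V_j=2^{jd}$. Fix $\zeta\in(1/2,1-\gamma)$, and take $q\ge2$ so large that $\eta=\zeta/q<\zeta-1/2$. The next result does not need stationarity.

**Proposition 1.** Let a zero-mean process satisfy (2) and $E|X(\mathbf s)|^q\le1$ for all $\mathbf s$. Let $B$ lie in a lattice cube of $M$ sites. For $\sqrt M\le x\le M$,
$$P\Big\{|S_B|>Cx,\ \max_B|X(\mathbf s)|\le(M/x)^{2\eta}\Big\}\le C\exp[-c\min\{x^2/M,\ G(M,x)\}].$$

**Proof.** We use a stopping argument of Calderón–Zygmund type. Set $X=0$ outside $B$. Let $J$ be the least integer with $V_J\ge M^2/x^2$, and put $R_j=V_J/V_j$. For $j\le J$, at most $CM/V_j$ cubes of level $j$ meet $B$.

Call a cube $\Gamma$ of level $j$ *large* if $|S_\Gamma|>R_j^\eta V_j^{1/2}$, and let $K_j$ count these cubes. On the event in question, $K_0=0$. Start at level $J$, and split every large cube into its children until no large cube remains. Each remaining cube has level $J$ or is a child of a large cube. Therefore
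$$|S_B|\le CMV_J^{-1/2}+C\sum_{j=1}^JR_j^\eta V_j^{1/2}K_j.\tag{4}$$

By (F2), a cube of level $j$ is large with probability at most $CR_j^{-\zeta}$. Thus $EK_j\le Cy_j$, where $y_j=(M/V_J)R_j^{1-\zeta}\ge 2^{-d}$. If $K_j\le Cy_j$ for all $j$, the right side of (4) is at most
$$CMV_J^{-1/2}\sum_{j=0}^JR_j^{\eta+1/2-\zeta}\le Cx.$$

Divide the cubes of level $j$ into $(k_0+1)^d$ classes, so that cubes in one class are at least $k_02^j$ apart. By (2) and Lemma 1,
$$P(K_j>Cy_j)\le C\exp\big[-c\min\{y_j,\ (\psi(V_j)y_j)^{1/2}\}\big].$$
Since $\psi(V_j)\ge R_j^{-\gamma}\psi(V_J)$, the minimum is at least
$$c\,R_j^{(1-\zeta-\gamma)/2}\min\{x^2/M,\ G(M,x)\}.$$
The power of $R_j$ is positive, and the last minimum is at least 1. Summing over $j$ finishes the proof. □

If $|X(\mathbf s)|\le1$, Proposition 1 gives, for all $y>0$,
$$P(|S_B|>y)\le C\exp[-c\min\{y^2/M,\ G(M,y)\}].\tag{5}$$
Indeed, (5) is trivial for $y\le C\sqrt M$ and for $y>M$, and otherwise we take $x=y/C$.

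**Proof of Theorem 1.** We may assume $x\ge C_1\sqrt N$ for a large constant $C_1$, since otherwise $\Lambda\le C_1^2$. In particular $\psi(x)\le G(x,x)$.

If $\psi(N)\le G(N,x)$, the result follows from (5) with $M=N$. If not, continuity gives $M\in[x,N]$ with $\psi(M)=G(M,x)$. Then $\Lambda\le\min\{x^2/N,2\psi(M)\}$. Put $b=\psi(M)/x$ and $\Lambda'=\min\{x^2/M,\psi(M)\}$. We have
$$b^2M\ge1,\qquad\Lambda'\ge(N/M)^{1/2}.\tag{6}$$

Cut the sample into at most $2^dN/M$ blocks, using a grid of side $\lceil M^{1/d}\rceil$. Let $\xi_i$ be the block sums. By (5),
$$P(|\xi_i|>y)\le C\exp\{-c\min(y^2/M,\ by)\},\qquad0<y\le x.\tag{7}$$
Let $\bar\xi_i$ be $\xi_i$ clipped to $[-x,x]$. It satisfies (7) for all $y>0$. By (6), the probability that any clipping occurs is at most $C(N/M)e^{-c\Lambda'}\le Ce^{-c\Lambda'/2}$. The Cauchy–Schwarz inequality and (6) also give
$$\sum_i|E\bar\xi_i|\le C(N/M)M^{1/2}e^{-c\Lambda'}\le C\sqrt N\le x/4.$$

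Group the blocks into $2^d$ parity classes, as in Yao (2003). Applying (F4) recursively gives copies $\xi_i^*$ of the $\bar\xi_i$ that are independent within each class and satisfy $E|\bar\xi_i-\xi_i^*|\le Cxe^{-\psi(M)}$. Hence
$$P\Big(\sum_i|\bar\xi_i-\xi_i^*|>x/4\Big)\le C(N/M)e^{-\psi(M)}\le Ce^{-\Lambda'/2}.$$

Finally, (6) and (7) imply $\|\xi_i^*\|_4^2\le CM$, and $Ee^{2|\lambda\xi_i^*|}\le Ce^{C\lambda^2M}$ for $|\lambda|\le cb$. Taylor's formula then gives $\log E\exp\{\lambda(\xi_i^*-E\xi_i^*)\}\le C\lambda^2M$ in this range. By Chernoff's bound, the centred sum over one class exceeds $2^{-d-1}x$ in modulus with probability at most $2\exp\{-c\min(x^2/N,bx)\}$. Adding the three probability bounds proves the theorem. □

### 2.4 Proof of the lower bound

We move the sum by a rare hidden drift. If two distant sets could both read off the drift, they would be strongly correlated. We blur it by letting it reach the dyadic cubes of each size after independent random delays.

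The first lemma bounds the correlation created by the drift. Throughout, $T+1$ is exponential with rate $\lambda$, so that $P(T>0)=e^{-\lambda}$.

**Lemma 2.** Given $T=\tau$, let $Y$ have law $p_\tau$ on a finite set, with $p_\tau=p_0$ for $\tau\le0$. Suppose that $0<\Delta\le1$ and
$$\sum_yp_\tau(y)^2/p_{\tau-\Delta}(y)\le e^{\lambda\Delta/2}\quad\text{for all }\tau>0.\tag{8}$$
Then $\mathrm{Var}\,E\{f(Y)\mid T\}\le e^{-\lambda\Delta/2}\,\mathrm{Var}f(Y)$ for every $f$.

**Proof.** Write $p_\tau f$ for the mean of $f$ under $p_\tau$, and subtract a constant so that $p_0f=0$. The density $g$ of $T$ satisfies $g(\tau)=e^{-\lambda\Delta}g(\tau-\Delta)$ for $\tau>0$. By the Cauchy–Schwarz inequality,
$$E(p_Tf)^2\le e^{\lambda\Delta/2}\int_0^\infty p_{\tau-\Delta}(f^2)\,g(\tau)\,d\tau\le e^{-\lambda\Delta/2}Ef(Y)^2.$$
Now subtract $\{Ef(Y)\}^2$ from both sides. □

The second lemma turns a law on one cube into a stationary process. Let $Q=\{0,\dots,m-1\}^d$, and let $\omega_z$, $z\in\mathbb Z^d$, be independent Bernoulli variables with mean $p=(2m)^{-d}/2$. Call $z+Q$ a *cell* if $\omega_z=1$ and $\omega_{z'}=0$ whenever $0<\|z'-z\|_\infty<m$. This is Matérn's hard-core rule.

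Cells are disjoint, and $z+Q$ is a cell with probability at least $p/2$. So for any $\ell$ sites in a cube of side $m$,
$$P(z+Q\text{ is a cell for one of these sites }z)\ge\ell(2m)^{-d}/4.\tag{9}$$

**Lemma 3.** Let $\nu$ be a law on a finite set. Let $\mu$ be a law of configurations on $Q$ with $\mu\ge(1-\pi_0)\nu^{\otimes Q}$, where $\pi_0\le1/2$, and let $\rho_\mu(k)$ be its mixing coefficients. Given $\omega$, fill the cells according to $\mu$ and the other sites according to $\nu$, all independently. The resulting process is strictly stationary. It satisfies $\rho(k)\le\rho_\mu(k)+C\pi_0$ for all $k$, and $\rho(k)=0$ for $k\ge4m\sqrt d$.

**Proof.** Stationarity and the range of dependence are clear. Let $f,g$ depend on two finite sets at distance at least $k$. By (F3), their conditional correlation given $\omega$ is at most $\rho_\mu(k)$ in modulus. It remains to show that $F(\omega)=E(f\mid\omega)$ has variance at most $C\pi_0\mathrm{Var}f$; the same bound then holds for $g$.

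For a set $\mathcal S$ of cells, let $F_{\mathcal S}$ be the value of $F$ when these cells are filled according to $\nu$ instead. Let $v_{\mathcal S}$ be the variance, given $\omega$, of the conditional mean of $f$ given $\omega$ and the contents of these cells. The likelihood ratio of the replacement is at most $(1-\pi_0)^{-|\mathcal S|}$. Hence
$$(F_{\mathcal S}-F)^2\le\{(1-\pi_0)^{-|\mathcal S|}-1\}\,v_{\mathcal S}.$$

Changing $\omega_z$ from 0 to 1 either creates the cell $z+Q$ and does nothing else, or destroys the set $\mathcal S_z$ of cells that meet $z+Q$. Each cell in $\mathcal S_z$ contains a corner of $z+Q$, so $|\mathcal S_z|\le2^d$. The inequality of Efron and Stein (1981) now gives
$$\mathrm{Var}F\le C\pi_0\,E\Big\{\sum_{\text{cells }\Gamma}v_{\{\Gamma\}}+p\sum_{z:\,\omega_z=0}v_{\mathcal S_z}\Big\}.$$
In the Hoeffding decomposition of $f$ given $\omega$, $v_{\mathcal S}$ is the sum of the squared norms of the components indexed by non-empty subsets of $\mathcal S$. Any such subset lies in $\mathcal S_z$ for at most $(2m)^d$ sites $z$. The expression in braces is therefore at most $2\mathrm{Var}(f\mid\omega)$. □

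**Proof of Theorem 2.** Independent fair signs give $P(S_N>x)\ge c\exp(-Cx^2/N)$. It remains to attain the other term of $\Lambda^*$ for a given $M_0\in[x,N]$.

Let $m$ be the largest power of 2 with $m^d\le2^{-d}\max(M_0,x/c_d)$, and put $M=m^d$. Then $12x\le M\le2^{-d}N$ and $M\asymp M_0$. Replacing $M_0$ by $M$ changes the term by a bounded factor.

*Step 1: the law on a cell.* Put
$$\epsilon=6x/M\le\tfrac12,\qquad\theta=\psi(\epsilon^{-2}),\qquad r=\psi(M)/\theta,\qquad w_j=\epsilon^2V_j.$$
Since $\epsilon^{-2}\le M$, we have $1\le r\le(\epsilon^2M)^\gamma$. Let $j_1$ be the least $j$ with $w_j^\gamma\ge r$. Then $V_{j_1}\le M$ and $w_{j_1}^\gamma\le2^dr$.

For each level $j\le j_1$ with $w_j\ge1$, give every cube $\Gamma\subset Q$ of that level the delay
$$U_\Gamma=\delta_j\{\log(4w_j/\mathcal E_\Gamma)\}_+,\qquad\delta_j=w_j^{(\gamma-1)/2}+\frac{w_j^\gamma}{r\log(er)},$$
where the $\mathcal E_\Gamma$ are independent standard exponential variables. Let $U(\mathbf s)$ be the sum of the delays of the cubes containing $\mathbf s$. The $w_j$ grow geometrically, so
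$$EU(\mathbf s)\le\sum_j\delta_j\{1+\log(4w_j)\}\le H\tag{10}$$
for a constant $H=H(d,\gamma)$.

We shall choose a large constant $A$, and then a larger constant $L$. Let $T$ be as in Lemma 2, with
$$\lambda=L\{\epsilon(M\theta)^{1/2}+\psi(M)\log(er)\},$$
and let $\sigma$ be a fair sign. The variables $T$, $\sigma$ and the delays are independent. Given all of them, let the $X(\mathbf s)$, $\mathbf s\in Q$, be independent signs with means
$$\sigma\epsilon\min[\{T-U(\mathbf s)\}_+,\ 1].$$
Call the resulting law $\mu$. When $T\le0$ the signs are fair. Thus Lemma 3 applies, with $\nu$ uniform on $\{-1,1\}$ and $\pi_0=e^{-\lambda}$.

*Step 2: the effect of shifting $T$.* Fix $k\le4m\sqrt d$. Let $j$ be the largest level, not exceeding $j_1$, whose cubes have diameter less than $k$. Put
$$\psi_j=\theta\max(1,w_j)^\gamma,\qquad\Delta=A\psi_j/\lambda.$$
We have $\psi(V_j)\le\psi_j\le2^d\psi(M)$ and $\psi_{j_1}\ge\psi(M)$. It follows that $\psi(k^d)\le C\psi_j$, and that $\Delta\le1$ for large $L$.

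Let $\mathcal U$ consist of $\sigma$ and the delays at levels above $j$. We claim that, given $\mathcal U$, the configuration on $Q$ satisfies (8).

If $w_j<1$, then $\mathcal U$ contains all the delays, and $p_\tau$ is a product law. The logarithm of the left side of (8) is at most
$$\tfrac43M\epsilon^2\Delta^2\le\tfrac43AL^{-2}\lambda\Delta,$$
which proves the claim for large $L$.

Suppose now that $w=w_j\ge1$, and write $\delta=\delta_j$. For $L\ge2A$ we have $\Delta\le\delta/2$. Given $\mathcal U$ and $T$, the cubes of level $j$ are independent. Fix one of them, $\Gamma$, and let $t$ be $T$ minus the delays of the cubes strictly containing it. Let $g_y$ be the law on $\Gamma$ when $t-U_\Gamma=y$, averaged over the delays at lower levels. The law on $\Gamma$ given $t$ is
$$P_t=Eg_{\min(t,Z)},\qquad Z=t-\delta\log(4w/\mathcal E_\Gamma).$$
Put $P^*=Eg_{\min(t-\Delta,Z)}$. For a signed measure $v$ on configurations, write $\|v\|^2=\sum v^2/P_{t-\Delta}$.

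The laws $P^*$ and $P_{t-\Delta}$ are images of the laws of $Z$ and $Z-\Delta$ under the same kernel. Hence $\|P^*-P_{t-\Delta}\|^2$ is at most the $\chi^2$-divergence of an exponential law of mean $e^{\Delta/\delta}$ from one of mean 1. That is,
$$\|P^*-P_{t-\Delta}\|^2\le\frac{(e^{\Delta/\delta}-1)^2}{1-(e^{\Delta/\delta}-1)^2}\le\frac{4\Delta^2}{\delta^2}.\tag{11}$$

Next we show that
$$\|g_y-g_{y'}\|\le\Delta e^{2w}\quad\text{for }|y-y'|\le\Delta.\tag{12}$$
All the laws involved are mixtures of product laws $\nu_b$ whose means $b_{\mathbf s}$ lie between $0$ and $\sigma\epsilon$. By convexity it suffices to bound $\sum(\nu_b-\nu_{b'})^2/\nu_{b''}$ by $\Delta^2e^{4w}$ when $|b_{\mathbf s}-b'_{\mathbf s}|\le\epsilon\Delta$ for all $\mathbf s$. We can write
$$\nu_b/\nu_{b''}=\prod_{\mathbf s}(1+u_{\mathbf s}\chi_{\mathbf s}),\qquad u_{\mathbf s}=(b_{\mathbf s}-b''_{\mathbf s})\{1-(b''_{\mathbf s})^2\}^{-1/2},$$
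where the $\chi_{\mathbf s}$ are the signs standardised under $\nu_{b''}$. The derivative of this product in a direction $\dot u$ has squared $L^2(\nu_{b''})$ norm at most $|\dot u|^2(1+|u|^2)e^{|u|^2}$. Along the segment from $b$ to $b'$ we have $|u|^2\le4w/3$ and $|\dot u|^2\le4w\Delta^2/3$. This proves (12).

The mixtures defining $P_t$ and $P^*$ differ only when $Z>t-\Delta$. That event has probability $\exp(-4we^{-\Delta/\delta})\le e^{-2w}$. So (12) gives $\|P_t-P^*\|\le\Delta$. Since $\delta\le1+2^d$, combining this with (11) yields $\|P_t-P_{t-\Delta}\|\le C\Delta/\delta$.

Taking the product over the $M/V_j$ cubes, we find that the logarithm of the left side of (8) is at most
$$C\frac M{V_j}\frac{\Delta^2}{\delta^2}\le C\lambda\Delta\cdot\frac M{V_j}\cdot\frac{A\theta w^\gamma}{L^2\epsilon^2M\theta}\cdot w^{1-\gamma}=\frac{CA}{L^2}\lambda\Delta.$$
The claim follows for large $L$.

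*Step 3: the mixing rate.* Let $f,g$ depend on two subsets of $Q$ at distance at least $k$. No cube of level $j$ meets both subsets, so $f$ and $g$ are independent given $\mathcal U$ and $T$. By Lemma 2, their conditional correlation given $\mathcal U$ is at most $e^{-A\psi_j/2}$ in modulus.

When $T\le0$, the configuration is independent of $\mathcal U$. Therefore
$$\mathrm{Var}\,E(f\mid\mathcal U)\le\pi_0^2\,\mathrm{Var}(f\mid T>0)\le\pi_0\mathrm{Var}f,$$
and similarly for $g$. Thus $\rho_\mu(k)\le e^{-A\psi_j/2}+e^{-\lambda}$. The stationary process of Lemma 3 then has
$$\rho(k)\le e^{-A\psi_j/2}+Ce^{-L\psi(M)}\le\exp\{-\psi(k^d)\}$$
for $k\le4m\sqrt d$, once $A$ and $L$ are large. For larger $k$, $\rho(k)=0$. The process has mean zero by symmetry.

*Step 4: the deviation.* Since $2m\le n$, (9) shows that the sample contains a whole cell with probability at least $2^{-d-2}$. Given $\omega$, select one such cell. With probability $\frac12e^{-\lambda(2+4H)}$, it has $\sigma=1$ and $T\ge1+4H$.

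In that case (10) and two applications of Markov's inequality show that, with probability at least $1/2$, half or more of its sites have mean $\epsilon$. The other means are non-negative. The sum over the cell then has conditional mean at least $3x$ and conditional variance at most $M\le x^2$. It exceeds $x$ with probability at least $3/4$.

Given $\omega$, the sum over the rest of the sample is symmetric and independent of this cell. Hence $P(S_N>x)\ge ce^{-C\lambda}$. Finally,
$$\lambda\le C\big[G(M,x)+\psi(M)\log\{e\psi(M)/\psi(M^2/x^2)\}\big].\qquad\square$$

## 3 Density estimation

### 3.1 The estimator and the conditions

Suppose that a strictly stationary process with marginal density $f$ is observed on $\{1,\dots,n\}^d$. The kernel estimator is
$$\widehat f(u)=\frac1{Nh}\sum_{\mathbf s}W\Big\{\frac{X(\mathbf s)-u}h\Big\}.$$
We add two conditions to (C1).

(C2) The ratio $\psi(v^2)/\psi(v)$ is bounded.

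(C3) The kernel $W$ is a bounded, symmetric, Lipschitz probability density with a finite second moment.

Let $\mathcal P$ be the class of strictly stationary processes that satisfy (1) and have $f\in C^2$, $f\le1$ and $|f''|\le1$. Let $\mathcal P_0$ be the subclass in which every pair of distinct observations has a joint density bounded by 1, a bound of the kind assumed by Yao (2003). Constants may now depend also on $W$.

### 3.2 Minimax uniform rates

Put
$$\phi_N=\min\{\psi(N),\log N\},\qquad r_N=\Big\{\frac{(\log N)^2}{N\phi_N}\Big\}^{2/5},\qquad h=1/\lceil r_N^{-1/2}\rceil.$$

**Theorem 3.** Under (C1)–(C3), as $n\to\infty$,
$$\sup_{\mathcal P}P\Big\{\sup_{[0,1]}|\widehat f-f|>Cr_N\Big\}\to0.\tag{13}$$
Moreover, with the infimum taken over all estimators,
$$\liminf_{n\to\infty}\ \inf_{\widetilde f}\ \sup_{\mathcal P_0}P\Big\{\sup_{[0,1]}|\widetilde f-f|>cr_N\Big\}\ge\frac12.\tag{14}$$

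**Remark 2.** If $\alpha(k)=O(k^{-\beta})$ for any $\beta>0$, then $r_N$ is of order $(\log N/N)^{2/5}$, the rate of Hasminskii (1978) for independent data. No bound on joint densities is needed. This hypothesis is of a stronger type than condition (C5) of Yao (2003), which restricts the size of one set. For $\psi(v)=(3+\log v)^a$ with $0<a<1$, the minimax rate is $\{(\log N)^{2-a}/N\}^{2/5}$.

**Proof of (13).** Fix $u$, and cut the sample into blocks of side $\lceil h^{-1/d}\rceil$. Sum the centred variables $W[\{X(\mathbf s)-u\}/h]$ over each block. These sums form a process on a cube of $M\asymp Nh$ sites, and that process satisfies (2). By (F2), each of their moments is bounded uniformly in $N$ and $u$.

Rescale the sums by a constant, and apply Proposition 1 with $x=t\sqrt M$, where $t=A\phi_N^{-1/2}\log N$ and $A\ge1$. For large $N$ we have $M/t^2\ge\sqrt N$. A high moment then shows that the condition on the maximum fails with probability $O(N^{-2})$. By (C2),
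$$\min\{t^2,\ G(M,x)\}\ge cA\log N.$$
For large $A$ it follows that
$$|\widehat f(u)-E\widehat f(u)|\le Ct(Nh)^{-1/2}\le CAr_N,$$
except with probability $O(N^{-2})$.

Apply this on a grid of mesh $1/N$ in $[0,1]$. The Lipschitz constants of $\widehat f$ and $E\widehat f$ are $O(h^{-2})$, and $1/(Nh^2)=o(r_N)$. The bias is $O(h^2)=O(r_N)$. □

**Proof of (14).** Put $\lambda=(\log N)/20$ and $\epsilon=c_1h^2$, where $c_1$ is small. Let $\nu_b$ be the law on $\{-1,0,1\}$ with $\nu_b(\pm1)=h(1\pm b)/8$. We first construct an auxiliary stationary process $Y$. Let $A$ be a large constant.

Suppose that $A\psi(N)\le\lambda$. Take cells of side $2n$. Given $T$, fill a cell independently from $\nu_b$, where $b=\epsilon\min(T_+,1)$. With $\Delta=A\psi(N)/\lambda$, the logarithm of the left side of (8) is at most $2^dNh\epsilon^2\Delta^2$. Since $Nh^5\psi(N)\le(\log N)^2$, this is at most $\lambda\Delta/2$ for small $c_1$.

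Let $Y$ be the process of Lemma 3, with $\nu=\nu_0$. By Lemmas 2 and 3, its coefficients are at most $e^{-A\psi(N)/2}+Ce^{-\lambda}$, and they vanish for $k\ge8n\sqrt d$. For large $A$ it therefore has $\rho(k)\le\exp\{-\psi(k^d)\}$ for all $k$.

By (9), the sample lies inside one cell having $T\ge1$ with probability at least $4^{-d-1}e^{-2\lambda}$. Let $\mathcal L$ be the likelihood ratio, on the sample, of independent draws from $\nu_\epsilon$ against $Y$. Then $\mathcal L\le CN^{1/10}$, and so
$$E\mathcal L^2\le CN^{1/10}.\tag{15}$$

If instead $A\psi(N)>\lambda$, let $Y$ consist of independent draws from $\nu_0$. Now $Nh^5=O(\log N)$, so $E\mathcal L^2\le\exp(Nh\epsilon^2)$, and (15) again holds for small $c_1$. In both cases each $Y(\mathbf s)$ has a law $\nu_{\bar b}$ with $0\le\bar b\le\epsilon/2$, once $N$ is large.

Under hypothesis $0$, let $Y_1,\dots,Y_{1/h}$ be independent copies of $Y$. Under hypothesis $i\ge1$, replace $Y_i$ by independent draws from $\nu_\epsilon$.

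We turn these processes into observations. Let $f_*$ be the $N(1/2,1)$ density, and put $\kappa=1-(1-h/4)^{1/h}\in[1/5,1/4]$. Let $g$ be a smooth function supported in $(0,1)$, with $\int g=0$ and $\max|g|=1$. Independently at each site, proceed as follows.

- If some $Y_l(\mathbf s)\ne0$, choose such an $l$ uniformly. Draw $X(\mathbf s)$ from the density $h^{-1}\{1+Y_l(\mathbf s)g(u/h-l+1)\}$ on $[(l-1)h,lh]$.
- Otherwise draw $X(\mathbf s)$ from $(f_*-\kappa1_{[0,1]})/(1-\kappa)$.

The marginal density is
$$f_*(u)+\kappa\sum_lb_l\,g(u/h-l+1),$$
where $b_l=\epsilon$ for the replaced index and $b_l=\bar b$ for the others. For small $c_1$, this density and its second derivative are bounded by 1. Given the cells and their variables $T$, the observations are independent with densities bounded by 1. Condition (1) holds by (F3). All the hypotheses therefore lie in $\mathcal P_0$.

The density under any hypothesis $i\ge1$ is at uniform distance at least $\epsilon/10$ from that under hypothesis $0$. Consider the experiment in which all the $Y_l$ are observed on the sample. The likelihood ratio of the uniform mixture of the hypotheses $i\ge1$ is an average of $1/h$ independent copies of $\mathcal L$. By (15), its variance under hypothesis $0$ is at most $ChN^{1/10}\to0$.

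The two error probabilities of any test between hypothesis $0$ and this mixture thus add up to at least $1-o(1)$. The same is true for tests based on $X$. Every estimator consequently has uniform error at least $\epsilon/20$, with probability at least $1/2-o(1)$, under one of the hypotheses. Since $\epsilon\asymp r_N$, this proves (14). □
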